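# Worst-case iteration bounds for constrained linear iterative methods with randomly perturbed three-camera matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicola, Petra, Popa and Schnörr proved that a general class of linear iterative methods still converges when combined with constraints. They applied such methods to particle images observed by three orthogonal cameras through a perturbed incidence matrix. We ask how far this convergence can be made quantitative. Let the volume have $d^3$ voxels, with $d$ large, and let the non-zero matrix entries be independent and uniform on $[1-\varepsilon,1+\varepsilon]$, $0<\varepsilon\le 1/2$. Fix $\gamma,\eta\in(0,1)$. With high probability, for every $q$ between a constant and $d^{2-\gamma}$, there is a binary image with at most $q$ particles, depending on the matrix, with two properties. It is the only non-negative solution for its data. Yet every method of the class, started from zero and constrained by non-expansive maps fixing the unit box, keeps a relative error of at least $1-\eta$ for $(d/\varepsilon)^{cq}$ iterations, where $c=c(\gamma,\eta)>0$. For the box-constrained Cimmino algorithm with unit weights we obtain an upper bound of the same form, so its worst-case iteration count in this range is $(d/\varepsilon)^{\Theta(q)}$. Without the perturbation, the count is at most $2^{O(q)}d^6$.

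**Keywords:** algebraic reconstruction techniques; constraining strategies; Cimmino algorithm; perturbed adjacency matrix; Hoffman constant; lower bounds

*AMS Subject Classifications:* 65F10; 65F22; 65Y20

## 1. Introduction

In tomographic particle image velocimetry, a sparse distribution $x^*$ of particles must be recovered from very few projections. After discretization, one looks for $x$ such that

$$\mathbf Ax=b,\qquad x\in[0,1]^n,\qquad\text{where } b=\mathbf Ax^*. \tag{1}$$

We consider the geometry used in [11, Section 4]. The voxels are the $n=d^3$ points $p\in\{1,\dots,d\}^3$. The rays $e$ are the $m=3d^2$ axis-parallel lines through them, and $\mathbf A_0$ is the $m\times n$ incidence matrix. To increase the number of uniquely determined images, the non-zero entries of $\mathbf A_0$ are perturbed [8,12,13]. Following [13, Section 2.1], we replace them by independent random variables, uniform on $[1-\varepsilon,1+\varepsilon]$, with $0<\varepsilon\le1/2$. We denote the result by $\mathbf W$ and put

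$$\mathbf A=\mathbf W\operatorname{diag}(\nu)^{-1},\qquad |\nu_p-1|\le\max_{e\ni p}|\mathbf W_{ep}-1|. \tag{2}$$

*Remark 1* The factors $\nu_p$ may depend on $\mathbf W$ in any way. Equation (2) therefore covers $\mathbf A=\mathbf W$ and, up to a common factor, the normalization of the columns in the Euclidean or the $\ell_1$ norm. The non-zero entries of $\mathbf A$ always lie in $[1/3,3]$.

The methods studied in [11], which include those of Kaczmarz and Cimmino, are given by matrices $\mathbf T,\mathbf R$ such that

$$\mathbf I-\mathbf T=\mathbf R\mathbf A,\qquad \mathcal R(\mathbf R)\subset\mathcal R(\mathbf A^{\mathrm T}),\qquad \kappa:=\|\mathbf TP\|<1. \tag{3}$$

Here $\mathcal R$ and $\mathcal N$ denote range and null space, and $P$ is the orthogonal projection onto $\mathcal R(\mathbf A^{\mathrm T})$. The other two assumptions of [11], that $\mathbf T$ is the identity on $\mathcal N(\mathbf A)$ and preserves $\mathcal R(\mathbf A^{\mathrm T})$, follow from Equation (3). We allow both the method and the constraint to change at each step.

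**ALGORITHM 1** Non-stationary Constrained General ART

*Initialization:* $x^0=0$.

*Iterative step:*

$$x^{k+1}=C_k[\mathbf T_kx^k+\mathbf R_kb], \tag{4}$$

*where $\mathbf T_k,\mathbf R_k$ satisfy Equation (3) and $C_k:\mathbb R^n\to\mathbb R^n$ satisfies*

$$\|C_kx-C_ky\|\le\|x-y\|\ \ \text{for all }x,y,\qquad C_kx=x\ \ \text{for }x\in[0,1]^n. \tag{5}$$

Without constraints, a stationary method converges with rate $\kappa$ [11, Theorem 2.3]. With constraints, convergence theorems were proved in [9,11] and extended to families of constraints in [3]. For the projection onto a box, Hoffman's error bound [7] gives linear convergence (see [1]), and the constant in that bound can be estimated by ratios of subdeterminants (see e.g. [4]). What remains is the size of this constant for the matrix (2).

For $\mathbf A_0$, the universality theorem of De Loera and Onn [5] allows arbitrary rational linear programs to be encoded in the data. A random perturbation destroys the exact identities behind such encodings. Moreover, a fixed linear program becomes well conditioned with high probability when all its data receive Gaussian perturbations [6]. One might therefore expect the matrix (2) to improve the worst case.

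We show that it makes the worst case worse. For images with at most $q\le d^{2-\gamma}$ particles, and $d,q$ large enough, Algorithm 1 can need $(d/\varepsilon)^{cq}$ steps before it makes any substantial progress. This is more than any example for $\mathbf A_0$ can give, since for that matrix the box-constrained Cimmino algorithm needs at most $2^{O(q)}d^6$ steps. We know of no earlier lower bound of this kind for the perturbed matrix.

The mechanism is as follows. Each plane sum of an image is measured by two cameras, so the rows of $\mathbf A_0$ are dependent. A perturbation of size $\theta$ turns these dependencies into singular values of order $\theta$. We construct a cube of fixed size whose content is determined by its data, but can change completely if one ray sum changes by $\theta$. Such cubes can be connected so that their amplifications multiply, and a large random matrix contains many of them with $\theta$ much smaller than $\varepsilon$.

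Chains of amplifiers with constant gain are a familiar device, used for instance in [5] and by Newman [10], who also packs his chain into a small complex. Our packing adapts the Ruzsa–Szemerédi construction [15].

Section 2 contains the construction. In Section 3 we derive the lower bound and an upper bound for the general algorithm. Section 4 applies them to Cimmino's algorithm and carries the lower bound over to its extended version.

## 2. The construction of the images

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm and $|\cdot|_\infty$ for the largest modulus of an entry. The indicator vector of a set $X$ is $\mathbf 1_X$. The unit vectors belonging to a ray $e$ and a voxel $p$ are $\mathbf 1_e$ and $\mathbf 1_p$.

Fix an integer $L\ge24$. Let $Q=(\mathbb Z/L\mathbb Z)^3$, and let $\mathbf B_0$ be the $3L^2\times L^3$ incidence matrix of its rays and voxels. Let $\mathcal E$ be the space of matrices of this size that vanish wherever $\mathbf B_0$ does. We define

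$$\Sigma=\{(i,j,k)\in Q:\ i+j+k=1\},\qquad h^0=\tfrac1L\mathbf 1_Q-\mathbf 1_\Sigma .$$

Each ray contains exactly one point of $\Sigma$, so $\mathbf B_0h^0=0$. We call $o=(0,0,0)$ the *outlet voxel*, the three rays through it the *outlet rays*, and $f=(1,1,*)$ the *inlet ray*.

**PROPOSITION 2.1** *There exist $\Xi^0\in\mathcal E$ and $\rho>0$, depending only on $L$, with the following property. Put $K=1+\rho+|\Xi^0|_\infty$, let $0<\theta\le1/(2K)$, and let*

$$\mathbf B=\mathbf B_0+\theta\,\Xi,\qquad \Xi\in\mathcal E,\qquad |\Xi-\Xi^0|_\infty\le\rho. \tag{6}$$

(i) *There is a vector $y$, vanishing on the outlet rays, such that $y_f>0$ and $\mathbf B^{\mathrm T}y$ is zero on $\Sigma\cup\{o\}$ and positive elsewhere.*

(ii) *There is a vector $h$ such that $|h-h^0|_\infty\le1/(8L)$ and $\mathbf Bh=\theta\mathbf 1_f$.*

*Proof* Put $[i]=0$ for $i=0$ and $[i]=1$ otherwise, and define $y^0$ on the rays by

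$$y^0_{(*,j,k)}=[j]-3[k],\qquad y^0_{(i,*,k)}=3[k]-2[i],\qquad y^0_{(i,j,*)}=2[i]-[j].$$

Then $\mathbf B_0^{\mathrm T}y^0=0$, $y^0_f=1$, and $y^0$ vanishes exactly on the outlet rays. Let $\chi$ be the indicator of $Q\setminus(\Sigma\cup\{o\})$ and let $\mu=L/(L^3-L^2-1)<1$. Thus $\sum_p\mu\chi_ph^0_p=1$.

Consider the bipartite incidence graph between the non-outlet rays and the voxels other than $o$. It is connected. Indeed, from a voxel with a non-zero coordinate we reach $(1,1,1)$ along non-outlet rays, by changing the other two coordinates first. In a connected bipartite graph, real edge values with prescribed sums at the vertices exist whenever the two sides have equal totals (remove the leaves of a spanning tree one at a time). Hence there are edge values $\varphi_{ep}$ with

$$\sum_p\varphi_{ep}=(\mathbf 1_f)_e,\qquad \sum_e\varphi_{ep}=\mu\chi_ph^0_p .$$

Set $\Xi^1_{ep}=\varphi_{ep}/(y^0_eh^0_p)$ on the edges of this graph, and $\Xi^1_{ep}=0$ elsewhere. Then

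$$\Xi^1h^0=\mathbf 1_f,\qquad (\Xi^1)^{\mathrm T}y^0=\mu\chi. \tag{7}$$

Next we define $\Xi^2\in\mathcal E$. A ray $e$ of direction $s\in\{1,2,3\}$ contains one voxel $p$ with coordinate sum $2s-2$ and one voxel $p'$ with coordinate sum $2s-1$. Let row $e$ of $\Xi^2$ have the entry $h^0_{p'}$ at $p$, the entry $-h^0_p$ at $p'$, and zeros elsewhere. Then $\Xi^2h^0=0$. The rows have disjoint supports, consisting of voxels with coordinate sums in $\{0,\dots,5\}$.

For the same $e$ and $p$, let $v^e\in\mathcal N(\mathbf B_0)$ take alternating values $\pm1$ on the eight points of $\prod_{i=1}^3\{p_i,p_i+6\}$ and vanish elsewhere. The seven points other than $p$ have coordinate sums in $\{6,\dots,23\}$. Since $L\ge24$, the vector $\Xi^2v^e$ is a non-zero multiple of $\mathbf 1_e$. Thus $\Xi^2$ maps $Y=\operatorname{span}\{v^e\}$ bijectively onto $\mathbb R^{3L^2}$. The same is then true of $\Xi^1+t\,\Xi^2$ for all but finitely many $t$.

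We choose such a $t$ so small that $\Xi^0=\Xi^1+t\,\Xi^2$ satisfies $|(\Xi^0)^{\mathrm T}y^0-\mu\chi|_\infty<\mu/10$. By Equation (7), $\Xi^0h^0=\mathbf 1_f$. By continuity, there is $\rho>0$ such that, for every $\Xi$ in Equation (6), the restriction $\Xi|_Y$ is invertible and

$$r:=\Xi^{\mathrm T}y^0-\mu\chi,\qquad h:=h^0+(\Xi|_Y)^{-1}(\mathbf 1_f-\Xi h^0)$$

satisfy $|r|_\infty<\mu/10$ and $|h-h^0|_\infty\le1/(8L)$. Since $\mathbf B_0h=0$ and $\Xi h=\mathbf 1_f$, this proves (ii).

For (i), choose a non-outlet ray $e(p)$ through each $p\in\Sigma$. These rays are distinct. Put

$$y=y^0-\theta\sum_{p\in\Sigma}\frac{r_p}{\mathbf B_{e(p),p}}\,\mathbf 1_{e(p)} .$$

This vector vanishes on the outlet rays, so $(\mathbf B^{\mathrm T}y)_o=0$. We have $\mathbf B^{\mathrm T}y^0=\theta(\mu\chi+r)$, and each ray contains only one point of $\Sigma$, so $\mathbf B^{\mathrm T}y$ vanishes on $\Sigma$. The non-zero entries of $\mathbf B$ lie in $[1/2,3/2]$. Hence $(\mathbf B^{\mathrm T}y)_p\ge\theta(\mu-10|r|_\infty)>0$ at every other voxel, and $y_f\ge1-2\theta|r|_\infty>0$. ■

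A *cell* is a product of three $L$-element subsets of $\{1,\dots,d\}$, identified with $Q$ by a permutation of the axes and a bijection on each axis. The subsets need not be intervals. A cell is *$\theta$-good* if the submatrix of $\mathbf W$ on its rays and voxels has the form (6).

A *cascade of length $N$* consists of cells $Q_0$ and $Q_{j,s}$, for $1\le j\le N$ and $s=1,2,3$, with the following properties, where $Q_j:=Q_{j,1}$.

(a) The inlet ray of $Q_{j,s}$ is the outlet ray of $Q_{j-1}$ of direction $s$. We call $Q_{j,s}$ a *child* of $Q_{j-1}$.

(b) The cells are pairwise disjoint, and a ray meets two different cells only in the situation described in (a).

(c) A voxel whose three rays all meet the cascade belongs to the cascade.

Every initial part of a cascade is again a cascade. Property (c) is inherited because a later cell shares at most one ray with the initial part.

**PROPOSITION 2.2** *Let $\ell\ge1$ be an integer and $0<K\theta\le1/(16L)$. Given a cascade of $\theta$-good cells of length $N=L\ell$, let $x^*$ be the indicator of the union of their copies of $\Sigma$, and let $b=\mathbf Ax^*$. Then $x^*$ has $(3N+1)L^2\le4L^3\ell$ particles, at most two on each ray, and the following hold.*

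(i) *The only non-negative solution of $\mathbf Ax=b$ is $x^*$.*

(ii) *There is a solution $z$ of $\mathbf Az=b$, supported on the cascade, with $\|z\|\le2\|x^*\|/\sqrt L$. All its components lie in $[0,1]$ except one, which equals $-\delta$ with $0<\delta\le(4L\theta)^\ell$.*

*Proof* The statements on the particles follow from (b).

(i) Let $x\ge0$ be a solution and put $g=\operatorname{diag}(\nu)^{-1}(x-x^*)$. Then $\mathbf Wg=0$, and $g\ge0$ outside the particles. So $g$ vanishes on every ray that misses the cascade and, by (c), is supported on the cascade.

For a cell $Z$, let $g_Z$ be the restriction of $g$ to $Z$, let $\mathbf B$ be the submatrix of $Z$, and let $\phi(Z)=(\mathbf Bg_Z)_f$. By (b), $\mathbf Bg_Z$ vanishes except possibly on the inlet and outlet rays. The vector $y$ of Proposition 2.1(i) therefore gives

$$y_f\,\phi(Z)=\sum_{p\in Z}(\mathbf B^{\mathrm T}y)_p\,g_p, \tag{8}$$

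and every term on the right is non-negative. Thus $\phi(Z)\ge0$ for all cells.

Suppose that $\phi(Z)=0$. By Equation (8), $g_Z$ is supported on $\Sigma\cup\{o\}$. Each $p\in\Sigma$ lies on a non-outlet ray. This ray contains no other point of $\Sigma\cup\{o\}$, and $\mathbf Bg_Z$ vanishes on it, so $g_p=0$. On an outlet ray $e$, the equation $\mathbf Wg=0$ now reads

$$\mathbf B_{eo}\,g_o+\phi(Z')=0,$$

where $Z'$ is the child attached to $e$; the second term is absent if there is no child. Both terms are non-negative. Hence $g_Z=0$, and $\phi$ vanishes at the children of $Z$. The inlet ray of $Q_0$ meets no other cell, so $\phi(Q_0)=0$, and induction gives $g=0$.

(ii) Let $o_j$ be the outlet voxel of $Q_j$. Let $h^{j,s}$ be the vector of Proposition 2.1(ii) for $Q_{j,s}$, extended by zero. Let $\omega_{j,s}$ be the entry of $\mathbf W$ belonging to the voxel $o_{j-1}$ and its ray of direction $s$. By (a), the vectors

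$$g^j=\sum_{s=1}^3\omega_{j,s}h^{j,s}-\theta\,\mathbf 1_{o_{j-1}},\qquad 1\le j\le N,$$

satisfy $\mathbf Wg^j=0$. Put $\lambda=4L\theta<1$ and $t_j=\lambda^{\max(\ell-j,0)}$, and define

$$z=x^*+\operatorname{diag}(\nu)\sum_{j=1}^Nt_jg^j .$$

Then $\mathbf Az=b$.

For $p\in Q_{j,s}$ let $u_p=\nu_p\omega_{j,s}h^{j,s}_p$. Since the cells are good, $\nu_p$ and $\omega_{j,s}$ differ from $1$ by at most $K\theta\le1/(16L)$. Also $|h^{j,s}_p|\le1$. Hence $|u_p-h^0_p|\le1/(8L)+3/(16L)\le1/(2L)$, which gives

$$\frac1{2L}\le x^*_p+u_p\le\frac3{2L}. \tag{9}$$

If $p$ is none of $o_1,\dots,o_{N-1}$, then

$$z_p=(1-t_j)x^*_p+t_j(x^*_p+u_p)\in[0,1]. \tag{10}$$

At $p=o_j$ with $1\le j<N$, the expression in Equation (10) equals $t_ju_p$, and $z_p$ is obtained from it by subtracting

$$\nu_p\theta t_{j+1}\le\frac{2\theta t_j}{\lambda}=\frac{t_j}{2L}\le t_ju_p .$$

So these components also lie in $[0,1]$. On $Q_0$ we have $z=x^*$, except that $z_{o_0}=-\delta$ with $\delta=\nu_{o_0}\theta\lambda^{\ell-1}\le\lambda^\ell$.

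By Equations (9) and (10), a cell with $j\ge\ell$ contributes at most $9L/4$ to $\|z\|^2$. By convexity, each of the other $3\ell-2$ cells contributes at most $L^2$, apart from the single term $\delta^2\le1$. Since $\|x^*\|^2\ge3\ell L^3$, we obtain

$$\|z\|^2\le3\ell L^2+3L\ell\cdot\frac{9L}4\le\frac4L\|x^*\|^2 .\qquad ■$$

**PROPOSITION 2.3** *Let $0<\gamma<1$, $\alpha=\gamma/(24L^3)$ and $\theta=\varepsilon d^{-\alpha}/K$. If $d$ is large enough in terms of $L$ and $\gamma$ only, then with probability at least $1-1/d$ there is a cascade of $\theta$-good cells of length $N=\lceil d^{2-\gamma}\rceil$.*

*Proof* We first describe the cells by abstract labels, then assign a block of coordinates to each label, and finally search inside the blocks.

*Step 1.* Each label has a *type* $s\in\{1,2,3\}$, and each cell has $L$ labels of each type. The cell $Q_0$ receives $3L$ new labels. For $j=1,\dots,N$ in turn, each $Q_{j,s}$ inherits the two labels that specify the outlet ray of direction $s$ of $Q_{j-1}$. It uses them for its inlet ray and receives $3L-2$ new labels. In particular, its labels of type $s$ and the labels of its outlet voxel are all new.

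Number the labels $1,2,\dots$ in order of creation. There are at most $9L(N+1)$ of them, and two labels of one cell differ by at most $w:=18L$. Call two labels of different types *linked* if they belong to a common cell.

A label belongs only to the cell that created it and possibly to two children of that cell. Two siblings share exactly one label. Hence two cells share at most two labels, with equality only for a parent and a child. Moreover, the cells containing a given label form a subtree of the tree of cells. Pairwise intersecting subtrees have a common vertex, so three pairwise linked labels belong to a common cell.

*Step 2.* Let $r=\lfloor d^{\gamma/4}\rfloor$ and $D=\lfloor d/(12wr)\rfloor$. By Behrend's theorem [2], for large $D$ there are at least $D^{1-\gamma/4}$ numbers $\xi_i\in\{1,\dots,D\}$ such that $\xi_i+\xi_{i'}=2\xi_{i''}$ only for $i=i'=i''$.

Cut the labels into consecutive intervals of length $D+3w$, the last possibly shorter. The quantity $D^{2-\gamma/4}$ is at least a constant times $d^{2-3\gamma/4}$. So, for large $d$, there are enough numbers to give the $i$th interval its own $\xi_i$.

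The first $D$ labels of an interval are *ordinary* and the remaining ones *private*. An ordinary label $u$ of type $s$, at position $t$ of the $i$th interval, gets the block number

$$\beta(u)=t+4w(s-1)\xi_i\le9wD. \tag{11}$$

The private labels get distinct block numbers in $(9wD,12wD]$.

Call two labels *twins* if they have the same type and the same block number. Twins are equal if one of them is private, or if they lie in the same interval. Ordinary labels at distance at most $3w$ lie in the same interval. Hence twins at distance at most $3w$ are equal. We need two further facts.

(F1) *Let $u,u'$ be twins, and let $v,v'$ be twins of another type. If $|u-v|\le2w$ and $|u'-v'|\le w$, then $u=u'$ and $v=v'$.*

If one of the four labels is private, it equals its twin, and the other two twins are at distance at most $3w$. Otherwise $u,v$ lie in one interval $i$ and $u',v'$ in one interval $i'$. Then $\beta(u)-\beta(v)=\beta(u')-\beta(v')$ and Equation (11) give $4w|\xi_i-\xi_{i'}|\le3w$. So $i=i'$, and (F1) follows.

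(F2) *Let $u_s,u_s'$ be twins of type $s$, for $s=1,2,3$. If the pairs $(u_1,u_2)$, $(u_2',u_3)$ and $(u_1',u_3')$ are linked, then $u_s=u_s'$ for all $s$.*

If equality holds for one $s$, then (F1) gives it for the other two. This covers the case of a private label. If all six labels are ordinary, the three pairs lie in intervals $i,i',i''$, and

$$\bigl(\beta(u_2)-\beta(u_1)\bigr)+\bigl(\beta(u_3)-\beta(u_2')\bigr)=\beta(u_3')-\beta(u_1').$$

Equation (11) gives $4w|\xi_i+\xi_{i'}-2\xi_{i''}|\le3w$. So $i=i'=i''$, and (F2) follows.

Now take $12wD$ disjoint blocks of $r$ elements in $\{1,\dots,d\}$. Place each label $u$, on the axis given by its type, at an arbitrary element of block $\beta(u)$. We claim that every such placement gives a cascade.

Distinct labels of one cell are not twins, so we obtain cells, and (a) holds by construction. By (F1), a ray meeting two cells forces them to share the two labels specifying it, and a common voxel would force them to share three labels. With Step 1, this proves (b). If the three rays of a voxel all meet cells, then by (F2) its coordinates come from three pairwise linked labels. These belong to one cell, which proves (c).

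*Step 3.* We treat the cells in order of creation. For the current cell, the inherited labels have already been placed. Trial number $t\in\{1,\dots,r\}$ places each new label at the $t$th element of its block. We keep the first trial that gives a $\theta$-good cell.

The $r$ trials use disjoint sets of voxels, because all labels of one type are new. Trials for different cells also use disjoint sets of voxels, by (F1). Hence, conditionally on the earlier cells, the trials are independent.

A trial succeeds if each of its $3L^3$ entries lies in a prescribed interval of length $2\rho\theta$. These intervals are contained in $[1-\varepsilon,1+\varepsilon]$, since $K\theta\le\varepsilon$. The success probability is therefore

$$(\rho\theta/\varepsilon)^{3L^3}=(\rho/K)^{3L^3}d^{-\gamma/8}.$$

The probability that all trials fail for some cell is at most

$$(3N+1)\exp\bigl(-(\rho/K)^{3L^3}\,r\,d^{-\gamma/8}\bigr),$$

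which is at most $1/d$ for large $d$. ■

## 3. The general lower and upper bounds

Both bounds use the same two consequences of Equation (3). If $\mathbf Az=b$, then for all $x,g\in\mathbb R^n$,

$$\mathbf Tx+\mathbf Rb-z=\mathbf T(x-z),\qquad \|\mathbf Tg\|^2\le\|g\|^2-(1-\kappa^2)\|Pg\|^2. \tag{12}$$

The inequality holds because $\mathbf Tg=(g-Pg)+\mathbf TPg$ is an orthogonal decomposition.

**THEOREM 3.1** *For $\gamma,\eta\in(0,1)$ there are $c>0$, $q_0$ and $d_0$ such that, for all $d\ge d_0$ and $0<\varepsilon\le1/2$, the following holds with probability at least $1-1/d$. For every integer $q$ with $q_0\le q\le d^{2-\gamma}$, there is a non-zero $x^*\in\{0,1\}^n$ with at most $q$ particles such that*

(i) *$x^*$ is the only non-negative solution of $\mathbf Ax=b$, where $b=\mathbf Ax^*$;*

(ii) *every sequence generated by Algorithm 1 satisfies*

$$\|x^k\|\le\eta\|x^*\|\qquad\text{for all }k\le(d/\varepsilon)^{cq}. \tag{13}$$

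*For these $k$, the relative error of $x^k$ is at least $1-\eta$, in both the Euclidean and the $\ell_1$ norm.*

*Proof* Let $L=\lceil64/\eta^2\rceil$ and $q_0=4L^3$. Take $\alpha$, $\theta$ and the cascade from Proposition 2.3, and put $c=\alpha/(16L^3)$. For large $d$ we have

$$K\theta\le\frac1{16L},\qquad 4L\theta\le\varepsilon d^{-\alpha/2}\le(\varepsilon/d)^{\alpha/2}.$$

Given $q$, let $\ell=\lfloor q/(4L^3)\rfloor\ge q/(8L^3)$. Apply Proposition 2.2 to the initial part of length $L\ell\le q$. This gives $x^*$ with property (i), and a solution $z$ with

$$\|z\|\le\tfrac14\eta\|x^*\|,\qquad \delta\le(\varepsilon/d)^{cq}. \tag{14}$$

Let $z^+\in[0,1]^n$ be obtained from $z$ by replacing its negative component by zero. Then $\|z^+-z\|=\delta$ and $C_kz^+=z^+$. From Equations (5) and (12),

$$\|x^{k+1}-z\|\le\|\mathbf T_kx^k+\mathbf R_kb-z^+\|+\delta\le\|x^k-z\|+2\delta. \tag{15}$$

Since $x^0=0$, it follows that $\|x^k\|\le2\|z\|+2k\delta$. For $k\le(d/\varepsilon)^{cq}$ this is at most $\frac12\eta\|x^*\|+2$, and $\|x^*\|\ge L\ge4/\eta$. This proves Equation (13), and with it the Euclidean error bound. Finally,

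$$\|x^*-x^k\|_1\ge\langle x^*,x^*-x^k\rangle\ge(1-\eta)\|x^*\|^2=(1-\eta)\|x^*\|_1.\qquad ■$$

*Remark 2* The same image works for all choices of $\mathbf T_k,\mathbf R_k,C_k$, even adaptive or random ones. This includes the exact projection onto the solutions of $\mathbf Ax=b$, for which $\kappa=0$. Of the second condition in Equation (5), only $C_kz^+=z^+$ was used. Every ray through the support of $z^+$ contains a particle. The theorem therefore also holds for the projection that, in addition, sets to zero all voxels on rays with zero measurement, as in the reduced system of [13].

*Remark 3* The image $z^+\in[0,1]^n$ has relative error at least $1-\eta$, while its data differ from $b$ by at most $6(\varepsilon/d)^{cq}$. So the ill-conditioning belongs to problem (1) itself. Furthermore, one step (4) from $x^0=z^+$ has length at most $2\delta$, and hence

$$\|x^1-x^*\|\ge(d/\varepsilon)^{cq}\|x^1-x^0\|.$$

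Any constrained analogue of the a posteriori estimate in [11, Theorem 2.3] must have a constant at least this large in place of $\kappa/(1-\kappa)$.

For the upper bound, we must control all minors of $\mathbf W$ simultaneously.

**PROPOSITION 3.2** *Let $\tau=\varepsilon/(144d^8)$. With probability at least $1-1/d$, every minor of $\mathbf W$ of order $j\ge1$ that is not identically zero, as a polynomial in the random entries, has modulus between $\tau^j$ and $3^j$.*

*Proof* The upper estimate is Hadamard's inequality, since the columns of $\mathbf W$ have norm less than $3$.

Let $M$ be a minor as in the statement. It contains a random entry $\omega$ whose cofactor $M'$ is not identically zero. Then $M=\omega M'+M''$, where $M'$ and $M''$ do not involve $\omega$. For every real $a$,

$$\mathbb E|\omega-a|^{-1/2}\le\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}|t|^{-1/2}\,dt=\frac2{\sqrt\varepsilon}.$$

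Conditioning on the other entries and using induction, we get $\mathbb E|M|^{-1/2}\le(2/\sqrt\varepsilon)^j$. By Markov's inequality, the event $|M|<\tau^j$ has probability at most $(6d^4)^{-j}$.

The rows and columns of $M$ are determined by the $j$ entries of any one of its monomials. So there are at most $(3d^3)^j$ such minors of order $j$. The total failure probability is at most $\sum_{j\ge1}(2d)^{-j}\le1/d$. ■

The next proof follows the standard route from subdeterminants to an error bound, and from there to a linear rate (cf. [1,4,7]).

**THEOREM 3.3** *Let $d\ge2$ and $0<\tau\le1$, and suppose that the non-zero minors of $\mathbf W$ of each order $j$ have moduli between $\tau^j$ and $3^j$. Let $x^*\in[0,1]^n$ have at most $q\ge1$ non-zero components, and let $\mathcal V$ be the solution set of Equation (1). Run Algorithm 1 with fixed $\mathbf T,\mathbf R$ and with maps $C_k$ taking values in $[0,1]^n$. Then*

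$$\operatorname{dist}(x^k,\mathcal V)\le\exp\Bigl(-\frac{(1-\kappa)k}{2H^2}\Bigr)\operatorname{dist}(x^0,\mathcal V),\qquad H=1200\,q\,d^{3/2}(3/\tau)^{3q}. \tag{16}$$

*On the event of Proposition 3.2 we have $H\le(d/\varepsilon)^{48q}$. For $\mathbf A=\mathbf W=\mathbf A_0$ we may take $\tau=1$.*

*Proof* Let $E$ be the set of rays with $b_e>0$, so that $|E|\le3q$. Let $F$ be the set of voxels whose three rays belong to $E$. Given $x\in[0,1]^n$, let $x'$ agree with $x$ on $F$ and vanish elsewhere. The non-zero entries of $\mathbf A$ are at least $1/3$ and its column sums are at most $9$, so

$$\|x-x'\|_1\le3\|\mathbf Ax-b\|_1,\qquad \|\mathbf Ax'-b\|_1\le28\|\mathbf Ax-b\|_1. \tag{17}$$

The vector $g=\operatorname{diag}(\nu)^{-1}(x'-x^*)$ is supported on $F$, and $\mathbf Wg=\mathbf Ax'-b$ is supported on $E$. We regard $(g,\mathbf Wg)$ as an element of the null space of $[\mathbf W_{EF},-\mathbf I]$.

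By [14], every vector of a subspace is a sum of non-zero vectors of minimal support in that subspace, whose non-zero components have the same signs as the corresponding components of the given vector. Write $(g,\mathbf Wg)=\sum_i(g^i,\mathbf Wg^i)$ in this way.

Each summand has at most $|E|+1$ non-zero components. By Cramer's rule, these are proportional, up to sign, to minors of $\mathbf W_{EF}$, where the empty minor is $1$. Hence

$$\|g^i\|_1\le3q(3/\tau)^{3q}\|\mathbf Wg^i\|_1\qquad\text{whenever }\mathbf Wg^i\ne0.$$

Put $x''=x^*+\operatorname{diag}(\nu)\sum_{i:\,\mathbf Wg^i=0}g^i$. By the sign condition, $x''$ lies componentwise between $x^*$ and $x'$, so $x''\in\mathcal V$. The sign condition also gives $\sum_i\|\mathbf Wg^i\|_1=\|\mathbf Wg\|_1$. Therefore

$$\|x'-x''\|_1\le\tfrac92\,q(3/\tau)^{3q}\|\mathbf Ax'-b\|_1 .$$

We combine this with Equation (17) and with $\|\mathbf Ax-b\|_1\le9d^{3/2}\|P(x-x^*)\|$, and obtain

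$$\operatorname{dist}(x,\mathcal V)\le H\|P(x-x^*)\|\qquad\text{for all }x\in[0,1]^n. \tag{18}$$

Let $\bar x$ be the point of $\mathcal V$ nearest to $x^k$. Then $P\bar x=Px^*$, and Equations (5), (12) and (18) give

$$\|x^{k+1}-\bar x\|^2\le\|\mathbf T(x^k-\bar x)\|^2\le\Bigl(1-\frac{1-\kappa^2}{H^2}\Bigr)\|x^k-\bar x\|^2 .$$

This proves Equation (16).

On the event of Proposition 3.2, the inequality $d/\varepsilon\ge4$ gives $3/\tau\le(d/\varepsilon)^{13}$ and $1200qd^{3/2}\le(d/\varepsilon)^{9q}$. For $\mathbf A_0$, the minors are integers and Hadamard's inequality applies as before. ■

*Remark 4* To obtain the factor $d^{cq}$, the image in Theorem 3.1 must in general depend on $\mathbf W$. Indeed, the last proof uses only the minors of $\mathbf W_{EF}$. If $x^*$ is fixed in advance, then $F$ lies in a fixed product of three sets of at most $q$ elements. The proof of Proposition 3.2 applies there with $q$ in place of $d$. It gives $H\le d^{3/2}(q/\varepsilon)^{O(q)}$ with probability at least $1-1/q$.

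## 4. Application – the constrained Cimmino algorithms

Let $\mathbf A_e$ and $\mathbf A^p$ denote the rows and columns of $\mathbf A$. With unit weights, Cimmino's algorithm and its extension [11, Section 3] are given by

$$\mathbf R=\frac2m\mathbf A^{\mathrm T}\operatorname{diag}(\|\mathbf A_e\|^{-2}),\qquad \mathbf T=\mathbf I-\mathbf R\mathbf A,\qquad \mathbf U=\mathbf I-\frac2n\sum_p\frac{\mathbf A^p(\mathbf A^p)^{\mathrm T}}{\|\mathbf A^p\|^2}.$$

Let $C$ be the orthogonal projection onto $[0,1]^n$.

**ALGORITHM 2** Constrained Cimmino (CCmm) and Constrained Extended Cimmino (CECmm)

*Initialization:* $x^0=0$.

*Iterative step, respectively:*

$$x^{k+1}=C[\mathbf Tx^k+\mathbf Rb],\qquad x^{k+1}=C[\mathbf Tx^k+\mathbf R(b-\mathbf U^{k+1}b)].$$

We first check that the unconstrained method has a polynomial rate.

**PROPOSITION 4.1** *Let $d\ge13$. On the event of Proposition 3.2, the matrices $\mathbf T,\mathbf R$ satisfy Equation (3) with $1/(1-\kappa)\le(d/\varepsilon)^{c_1}$, where $c_1$ is an absolute constant. For $\mathbf A=\mathbf A_0$ they satisfy it with $1/(1-\kappa)\le14d^2$.*

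*Proof* The first two conditions in Equation (3) are clear. Let $\sigma$ be the smallest non-zero singular value of $\mathbf A$. We have $d/9\le\|\mathbf A_e\|^2\le9d$ and $\|\mathbf A\|^2\le27d$. So the eigenvalues of the symmetric matrix $\mathbf R\mathbf A$ on $\mathcal R(\mathbf A^{\mathrm T})$ lie in

$$\Bigl[\frac{2\sigma^2}{27d^3},\ \frac{162}{d^2}\Bigr]\subset(0,1]. \tag{19}$$

Thus $1-\kappa\ge2\sigma^2/(27d^3)$. The matrix $\mathbf A_0^{\mathrm T}\mathbf A_0$ is $d$ times a sum of three commuting orthogonal projections, so $\sigma^2\ge d$ in the unperturbed case.

In the perturbed case, each ray $e$ meets a $3\times3\times3$ cube, which has 27 voxels and 27 rays. Its determinant is not identically zero, because assigning to the voxel $(i,j,k)$ its ray of direction $i+j+k\pmod 3$ is a bijection. By Cramer's rule and Proposition 3.2, the system $\mathbf Wg=\mathbf 1_e$ has a solution supported on this cube with $|g|_\infty\le3^{26}\tau^{-27}$. Hence $\mathbf A$ has a right inverse of norm at most $6d(3/\tau)^{27}$, and this bounds $1/\sigma$. ■

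Consider the non-zero binary images with at most $q$ particles that are the only non-negative solution for their data. Let $k(q)$ be the largest number of steps that CCmm needs, on such an image, to reach the tolerance $\|x^k-x^*\|_1<10^{-2}\|x^*\|_1$ used in [11].

**THEOREM 4.2** *For $0<\gamma<1$ there are positive constants $c,c_2,q_0,d_0$ such that the following holds for $d\ge d_0$ and $0<\varepsilon\le1/2$. With probability at least $1-2/d$,*

$$(d/\varepsilon)^{cq}\le k(q)\le(d/\varepsilon)^{c_2q}\qquad\text{for all }q_0\le q\le d^{2-\gamma}.$$

*For the unperturbed matrix, $k(q)\le2^{c_2q}d^6$ for all $q\ge1$.*

*Proof* The lower bound is Theorem 3.1 with $\eta=1/2$. For the images under consideration $\mathcal V=\{x^*\}$, so Equation (16) gives

$$k(q)\le1+\frac{2H^2}{1-\kappa}\log(100d^{3/2}).$$

Both upper bounds now follow from the values of $H$ in Theorem 3.3 and from Proposition 4.1. ■

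For example, if $q$ is proportional to $\log d$, then $k(q)$ is polynomial in $d$ for $\mathbf A_0$. With high probability it is superpolynomial for the perturbed matrix, however small $\varepsilon$ is. The last theorem shows that the extending procedure does not help, at least when $\varepsilon$ is not too small.

**THEOREM 4.3** *Let $\gamma,\eta,c,q_0$ be as in Theorem 3.1, let $d$ be large enough in terms of $\gamma$ and $\eta$, and let $d^{-1/5}\le\varepsilon\le1/2$. With probability at least $1-2/d$, for every $q_0\le q\le d^{2-\gamma}$ the image constructed in Theorem 3.1 exists, and the CECmm iterates for it satisfy*

$$\|x^k\|\le2\eta\|x^*\|\qquad\text{for all }k\le(d/\varepsilon)^{cq}.$$

*Proof* We use the matrix Chernoff inequality [16, Theorem 1.1] in the following form. Let $X$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $a$, and suppose $\mathbb EX\succeq\zeta\mathbf I$. Then $X\succeq\frac12\zeta\mathbf I$ with probability at least $1-m\exp(-\zeta/(8a))$.

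We apply this to $X=\mathbf W\mathbf W^{\mathrm T}$, written as a sum over the columns. Here $a=27/4$ and $\mathbb EX=\mathbf A_0\mathbf A_0^{\mathrm T}+\frac13\varepsilon^2d\,\mathbf I$. For large $d$, with probability at least $1-1/d$,

$$\mathbf A\mathbf A^{\mathrm T}\succeq\tfrac49\mathbf W\mathbf W^{\mathrm T}\succeq\tfrac2{27}\varepsilon^2d\,\mathbf I .$$

Since $1/3\le\|\mathbf A^p\|^2\le27$, all eigenvalues of $\mathbf I-\mathbf U$ then lie in the interval (19), with $\sigma^2\ge2\varepsilon^2d/27$. Also $\|\mathbf R\|\le32d^{-5/2}$. Each ray contains at most two particles, so $\|b\|^2\le54\|x^*\|^2$. Consequently

$$\sum_{k\ge1}\|\mathbf R\mathbf U^kb\|\le\frac{432\sqrt d}{\sigma^2}\,\|b\|=O(d^{-1/10})\,\|x^*\|\le\eta\|x^*\|$$

for large $d$. For CECmm, inequality (15) holds with the extra term $\|\mathbf R\mathbf U^{k+1}b\|$ on its right-hand side. Summing and using Equation (14) as before completes the proof. ■

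*Remark 5* These results are asymptotic and concern the worst case. The constants are far from optimal, and we make no claim about random particle distributions or about the size $d=64$ tested in [11]. The lower bound does not cover hard thresholding, which violates Equation (5). Finally, our images are not uniquely determined by $\mathbf A_0$, because adding $h^0$ on one cell leaves the unperturbed data unchanged. They are among the images that the perturbation makes unique, and Theorem 3.1 shows that this uniqueness can come with a margin as small as $(\varepsilon/d)^{cq}$.
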